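\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[many]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dB}{d_{\mathrm B}}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calP}{\mathcal P}
\newcommand{\err}{\mathrm{err}}
\newcommand{\bias}{\mathrm{bias}}

\title{Pretty good cloning and the joint measurement\\ of macroscopic observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that any $m$ macroscopic observables on $n$ sites, each an average of one-site observables of norm at most one, can be measured jointly with error $O(\sqrt{\log(2m)/n})$. The bound is on the root-mean-square error of each observable. It holds for every input state, including states entangled across the sites, and it does not depend on the dimension of the sites. We prove a matching lower bound for $n^3\le m\le 2^n$ and sites of dimension $\mathrm{poly}(m)$.

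The main step is a theorem about an arbitrary reference state $S$ on $n$ sites. There is one measurement, depending only on $S$, from whose outcome we can re-prepare all one-site marginals of every state $\omega$, with total squared Bures error at most $20\,D(\omega\|S)$. This extends the entropy argument behind the recent dimension-free shadow tomography algorithms from mixtures of independent copies to all states. It also gives a dimension-free monogamy bound that survives conditioning on exponentially rare events.

Our guarantee is for each observable separately. Whether $O(\log(m)/\eps^2)$ copies suffice to make all $m$ estimates accurate at once remains open.
\end{abstract}

\tableofcontents

\section{Introduction}

No apparatus measures two components of one spin accurately. Yet nobody has trouble measuring two components of the magnetization of a magnet. The usual explanation goes back to von Neumann~\cite{vN29}: averages over $n$ particles have commutators of size $O(1/n)$, so they should behave like commuting quantities.

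This explanation is convincing for two observables, or for ten. It is much less convincing when there are many more observables than particles. Each measurement disturbs every other quantity a little, and the disturbances accumulate. How many macroscopic observables can $n$ particles support before non-commutativity becomes visible again?

Grewal, Pelecanos, Spilecki, Tang, and Wright~\cite{GPSTW26} recently asked what non-commutativity costs when many copies are available. They studied the question through \emph{shadow tomography}~\cite{Aar18}, in which the particles are independent copies of one unknown state. They showed, as did Jeronimo, Huang, and Liu~\cite{JHL26}, that $O(\log^2(m)/\eps^2)$ copies suffice to estimate $m$ expectation values, in any dimension. Both proofs put a prior on the unknown state and apply a pretty good measurement.

An uncertainty relation, however, is a statement about observables, and it should hold for every state. The particles of a magnet are not independent copies of anything. In high dimension, their state need not even be close to a mixture of independent copies, so there is no prior to work with. In this paper we remove the need for one, and we determine the optimal error over an exponentially wide range of $m$.

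\subsection{Results}

Let $B_1,\dots,B_n$ be finite-dimensional systems, called \emph{sites}. We are given $m$ \emph{macroscopic observables}
\begin{equation}\label{eq:macro}
A_i=\frac1n\sum_{j=1}^n O_{i,j},\qquad O_{i,j}\text{ a Hermitian operator on }B_j,\qquad \|O_{i,j}\|\le1 .
\end{equation}
A \emph{joint measurement} is a POVM $\{M_y\}$ on all the sites, together with real numbers $a_1(y),\dots,a_m(y)$ that are reported on outcome $y$. Its error and bias on $A_i$ are
\[
\err_i=\Big\|\sum_y (a_i(y)-A_i)\,M_y\,(a_i(y)-A_i)\Big\|^{1/2},
\qquad
\bias_i=\Big\|\sum_y a_i(y)M_y-A_i\Big\| .
\]
The first is Ozawa's root-mean-square error~\cite{Oza03}, maximized over all input states. It also has an algebraic meaning. Let $V=\sum_y|y\rangle\otimes\sqrt{M_y}$ and $C_i=\sum_y a_i(y)|y\rangle\langle y|\otimes I$. Then $V$ is an isometry, the operators $C_i$ commute, and
\begin{equation}\label{eq:dilation}
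\bias_i\le\err_i=\|C_iV-VA_i\| .
\end{equation}
Commuting observables can be measured with zero error, so any error here is due to non-commutativity.

\begin{theorem}\label{thm:joint}
Any $m$ observables of the form \eqref{eq:macro} have a joint measurement with
\[
\max_{i\in[m]}\err_i=O\bigg(\sqrt{\frac{\log(2m)}{n}}\bigg).
\]
The implied constant is absolute.
\end{theorem}

Thus $n$ particles support $e^{\Omega(\eps^2n)}$ macroscopic observables at accuracy $\eps$. The same rate holds for averages of overlapping local terms of bounded size and degree, such as energy densities (Corollary~\ref{cor:local}). The rate cannot be improved.

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large and let $n^3\le m\le2^n$. There are observables of the form \eqref{eq:macro}, on sites of dimension $2n^2m$, for which every joint measurement has $\max_i\err_i=\Omega(\sqrt{\log(m)/n})$.
\end{theorem}

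As in~\cite{GPSTW26}, we reach the worst case through an average case and the minimax theorem. What changes is the meaning of ``average case''. We are given an arbitrary \emph{reference state} $S$, and our error on an input $\omega$ may grow with the relative entropy $D(\omega\|S)$. Below, $\dB$ is the Bures distance and $\omega_j$ is the marginal of $\omega$ on $B_j$. A channel is \emph{measure-and-prepare} if it has the form $\calE(\omega)=\sum_y\tr(M_y\omega)\,\sigma_y$ for a POVM $\{M_y\}$ and states $\sigma_y$.

\begin{theorem}\label{thm:main}
For every state $S$ on $B_1\cdots B_n$, there is a measure-and-prepare channel $\calE$ on $B_1\cdots B_n$ such that every state $\omega$ satisfies
\[
\sum_{j=1}^n \dB\big(\omega_j,\calE(\omega)_j\big)^2\le 20\,D(\omega\,\|\,S).
\]
\end{theorem}

Neither $S$ nor $\omega$ is assumed to be symmetric or separable. The bound does not involve the dimensions, and the measurement does not depend on any list of observables. When $S$ is a product state, the channel can simply prepare $S$, and the statement is the familiar tensorization of relative entropy behind Marton's inequality~\cite{Mar86}. The theorem says that one classical outcome plays the same role for every $S$.

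We record two further consequences. A state $\rho_{RB}$ is \emph{$n$-extendible} if some state on $RB_1\cdots B_n$ has marginal $\rho_{RB}$ on every pair $RB_j$. We write $\rho_{B|E}$ for the state of $B$ conditioned on an effect $0\preceq E\preceq I$ occurring on $R$.

\begin{corollary}[Monogamy under conditioning]\label{cor:monogamy}
If $\rho_{RB}$ is $n$-extendible, then there is a separable state $\sigma_{RB}$ with $\sigma_R=\rho_R$ such that every effect $E$ on $R$ of probability $p>0$ satisfies
\[
\dB(\rho_{B|E},\sigma_{B|E})^2\le\frac{20\log(1/p)}{n}.
\]
\end{corollary}

So one separable state reproduces everything that $R$ can steer $B$ into, down to events of probability $e^{-\Omega(\eps^2 n)}$, whatever the dimensions of $R$ and $B$.

\begin{corollary}[Broadcast channels]\label{cor:broadcast}
For every channel $\Lambda$ from $\mathbb C^d$ to $B_1\cdots B_n$, there are a POVM $\{N_y\}$ on $\mathbb C^d$ and states $\sigma_{y,j}$ such that every input $\rho$ satisfies
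\[
\sum_{j=1}^n\dB\Big(\Lambda(\rho)_j,\ \sum_y\tr(N_y\rho)\,\sigma_{y,j}\Big)^2\le20\log d .
\]
\end{corollary}

Hence, for each input, all but $O(\log(d)/\eps^2)$ of the receivers individually hold, up to error $\eps$, a record of one fixed measurement. The identity channel on $\log_2d$ qubits shows that the order $\log d$ is necessary. The exceptional receivers must be allowed to depend on the input. For example, with $d=2n$ the input can consist of a qubit and the address of the receiver who gets it.

\paragraph{What we do not prove.}
Theorem~\ref{thm:joint} bounds the error of each coordinate of one joint measurement. It does not say that all $m$ coordinates are accurate in the same run. In particular, it does not remove the second logarithm from the shadow tomography bound, and the average-case classical shadows conjecture of~\cite{GPSTW26} remains open.

\paragraph{Related work on joint measurement.}
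The closest results are~\cite{GPSTW26,JHL26}. Both obtain per-observable guarantees with a single factor of $\log m$ for inputs of the form $\rho^{\otimes n}$. In particular, \cite{JHL26} obtain bias $O(\sqrt{\log(m)/n})$ on such inputs. We take from these works the integral pretty good measurement, the telescoping of relative entropy over a random number of sites, and the minimax step. Our contribution is the cloning construction that replaces the prior.

Sequential weak measurements, as in~\cite{Sin25,COPW26}, give dimension-free bounds that are polynomial in $m$. Li~\cite{Li26} gives a polynomial-time shadow tomography algorithm with $O(\log^5(m)/\eps^2)$ independent copies. We make no claim about running time. Our lower bound uses random observables, in the spirit of the single-copy and batch-size lower bounds of~\cite{CCHL22,Li26}.

Ogata~\cite{Oga13} proved that a fixed list of macroscopic observables, in a fixed dimension, approaches a commuting list as $n\to\infty$. Her commuting operators act on the original space, whereas those in \eqref{eq:dilation} act on a larger one. Her conclusion is therefore stronger in kind, but it comes without a rate or uniformity in $m$ and the dimension.

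\paragraph{Related work on monogamy.}
Finite de Finetti theorems in trace norm depend polynomially on the dimension~\cite{CKMR07}. For restricted measurements the dependence becomes logarithmic~\cite{BCY11,BH17}, and Jeronimo, Wu, and Xu~\cite{JWX26} remove it for bosonic states in Hilbert--Schmidt norm. Corollary~\ref{cor:monogamy} replaces the dimension by the probability of the event under consideration.

Corollary~\ref{cor:broadcast} is a statement of the kind studied in quantum Darwinism~\cite{BPH15,QR21}. Those works use the stronger diamond norm and an input-independent exceptional set, and their bounds are polynomial in $d$. For one receiver at a time and on average over inputs, a logarithmic dependence is implicit in~\cite{BCY11}.

\section{Background}

This section explains where the construction comes from. It is informal, and the proofs do not rely on it.

\subsection{The pretty good measurement as a predictor}

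In the Bayesian setting of~\cite{GPSTW26}, a label $x$ is drawn from a prior $p$, and $t$ sites are in the state $S_t=\sum_xp_x\rho_x^{\otimes t}$. The integral pretty good measurement (PGM) has effects $\calD_{S_t}(p_x\rho_x^{\otimes t})$, where $\calD_S$ is a way of dividing by $S$. On outcome $x$, it predicts that the next site is in the state $\rho_x$. Averaged over outcomes, its prediction on input $\xi$ is
\begin{equation}\label{eq:predictor}
\sum_x\tr\big(\xi\,\calD_{S_t}(p_x\rho_x^{\otimes t})\big)\,\rho_x
=\tr_{1\cdots t}\big[(\calD_{S_t}(\xi)\otimes I)\,S_{t+1}\big].
\end{equation}
The error of this prediction is controlled by an increment of relative entropy. The increments telescope, so the error is small for a random $t$.

\subsection{What goes wrong without a prior}

Suppose now that $S$ is an arbitrary state on $n$ sites. We might hope to symmetrize it and recover a prior from a de Finetti theorem. This fails when the dimension is large. In the antisymmetric state of $n$ sites of dimension $d\ge n$, the swap of two sites has expectation $-1$. In every separable state, its expectation is nonnegative.

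However, the right-hand side of \eqref{eq:predictor} never mentions the prior. It makes sense for every $S$, and the entropy argument still bounds its error. What we lose is the left-hand side: the prediction no longer comes from a measurement.

\subsection{Predictions as clones}

The same formula predicts the joint state of \emph{all} the remaining sites. That map is not completely positive, but it becomes a channel when we transpose its output. So a small group of sites can be physically converted into approximate, transposed copies of all the other sites.

Five disjoint groups therefore give four clones of every site. We can then clone the clones, using the image of $S$ as the new reference state. The relative entropy cannot increase in this process, while the number of sites quadruples in each round. The error per clone thus halves in each round, and the total error stays bounded. Once there are enough clones, we can afford to measure them by brute force.

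Two ingredients here have a history. Li and Winter~\cite{LW18} iterate recovery maps to build extendible states. The equivalence between unlimited cloning and measurement is due to Bae and Ac\'in~\cite{BA06} and Chiribella and D'Ariano~\cite{CD06}.

\section{Preliminaries}

All spaces are finite-dimensional and all logarithms are natural. Each site has a fixed basis, and $\top$ denotes transposition in that basis. For $T\subseteq[n]$, we write $S_T$ for the marginal of $S$ on the sites in $T$. We use $\calE^*$ for the adjoint of a channel. The measure-and-prepare channels between two given systems form a compact convex set.

The relative entropy is $D(\omega\|S)=\tr\omega(\log\omega-\log S)$. It is nonnegative, and it does not increase when a channel is applied to both arguments. If $\omega\preceq cS$, then $D(\omega\|S)\le\log c$.

The Bures distance is $\dB(\rho,\sigma)=(2-2\|\sqrt\rho\sqrt\sigma\|_1)^{1/2}$. It is a metric, it is unchanged when both arguments are transposed, and its square is jointly convex. It satisfies $\|\rho-\sigma\|_1\le2\dB(\rho,\sigma)$.

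\begin{fact}[Fuchs and Caves~\cite{FC95}]\label{fact:fc}
For any states $\rho$ and $\sigma$, there is a POVM whose outcome distributions $\alpha$ and $\beta$ on the two states satisfy $\sum_z\sqrt{\alpha_z\beta_z}=\|\sqrt\rho\sqrt\sigma\|_1$.
\end{fact}

For this POVM, Jensen's inequality gives
\begin{equation}\label{eq:bures-kl}
D(\alpha\|\beta)\ge-2\log\sum_z\sqrt{\alpha_z\beta_z}\ge\dB(\rho,\sigma)^2 .
\end{equation}

\subsection{The integral PGM and its prediction map}

For $S\succ0$, define
\[
\calD_S(X)=\int_0^\infty(S+uI)^{-1}X(S+uI)^{-1}\,du .
\]
This map is completely positive and self-adjoint for the trace inner product. It satisfies $\calD_S(S)=I$ and $\calD_S(I)=S^{-1}$.

\begin{fact}[Lieb's triple matrix inequality~\cite{Lie73}]\label{fact:lieb}
If $X,S,W\succ0$, then
\[
\tr\exp(\log X-\log S+\log W)\le\tr\big(W\,\calD_S(X)\big).
\]
\end{fact}

\begin{definition}[Prediction map]
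Let $S\succ0$ be a state on $B_1\cdots B_n$, and let $T,U\subseteq[n]$ be disjoint. For an operator $\xi$ on the sites in $T$, put
\[
\calP_{T\to U}(\xi)=\tr_T\big[(\calD_{S_T}(\xi)\otimes I_U)\,S_{T\cup U}\big].
\]
When $T$ is empty, this map prepares $S_U$.
\end{definition}

\begin{lemma}\label{lem:channel}
The map $\xi\mapsto\calP_{T\to U}(\xi)^\top$ is a channel with a positive definite Choi matrix. For $j\in U$, its marginal on $B_j$ is $\xi\mapsto\calP_{T\to j}(\xi)^\top$.
\end{lemma}

\begin{proof}
We have $\tr\calP_{T\to U}(\xi)=\tr(\calD_{S_T}(\xi)S_T)=\tr\xi$, so the map preserves the trace. The map $X\mapsto(\tr_T[(X\otimes I)S_{T\cup U}])^\top$ has Choi matrix
\[
\sum_{a,b}|a\rangle\langle b|\otimes\big(\langle b|S_{T\cup U}|a\rangle\big)^\top=S_{T\cup U}^\top\succeq cI
\]
for some $c>0$. It therefore exceeds $X\mapsto c\tr(X)I$ by a completely positive map. After composing with $\calD_{S_T}$, we see that our map exceeds $\xi\mapsto c\tr(S_T^{-1}\xi)I$ by a completely positive map. This last map has a positive definite Choi matrix. The claim about marginals follows by tracing out $U\setminus\{j\}$.
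\end{proof}

\section{Average-case joint measurement}

We now prove Theorem~\ref{thm:main}. The basic step is the following channel.

\begin{tcolorbox}[breakable,enhanced,colback=black!2,colframe=black!50,colbacktitle=black!7,coltitle=black,boxrule=0.5pt,arc=0.5pt,fonttitle=\bfseries,title={Algorithm 1: Pretty good cloning $\Phi_S$}]
Given a reference state $S\succ0$ and an input on $B_1\cdots B_n$:
\begin{enumerate}
\item Draw $p$ uniformly from $[0,1/5]$. Independently for each site $j$, draw a uniform color $c_j\in\mathbb Z_5$ and, independently of its color, mark the site with probability $5p$.
\item For each color $c$, let $T_c$ be the marked sites of color $c$, and let $U_c$ be all the sites whose color is not $c$. Apply the channel $\top\circ\calP_{T_c\to U_c}$ to $T_c$. Discard the unmarked input sites.
\item For $j\in[n]$ and $s\in[4]$, output as site $(j,s)$ the copy of $B_j$ produced by color $c_j+s$. Discard the random choices.
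\end{enumerate}
\end{tcolorbox}

The groups $T_c$ are disjoint, so $\Phi_S$ is a channel from $n$ sites to $4n$ sites. By Lemma~\ref{lem:channel}, $\Phi_S(S)$ is positive definite, so it can be used as a reference state in turn.

\subsection{Proof of Theorem~\ref{thm:main}}

The proof has three ingredients.

\paragraph{Ingredient 1.} An increment of relative entropy bounds the error of one prediction.

\begin{lemma}\label{lem:one-site}
Let $S\succ0$, let $T\subseteq[n]$, and let $j\notin T$. Every state $\omega$ satisfies
\[
\dB\big(\omega_j,\calP_{T\to j}(\omega_T)\big)^2\le\Delta_j(T):=D(\omega_{T\cup j}\|S_{T\cup j})-D(\omega_T\|S_T).
\]
\end{lemma}

This is a special case of the recoverability inequalities of Sutter, Berta, and Tomamichel~\cite{SBT17}. Its analogue for independent copies is the second ingredient in~\cite{GPSTW26}. We give a direct proof in Section~\ref{sec:deferred}.

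\paragraph{Ingredient 2.} The increments telescope, which bounds the total error of one round of cloning.

\begin{lemma}\label{lem:cloning}
Let $S\succ0$. For every state $\omega$ and every $s\in[4]$,
\[
\sum_{j=1}^n\dB\big(\omega_j^\top,\ \Phi_S(\omega)_{(j,s)}\big)^2\le5\,D(\omega\|S).
\]
\end{lemma}

\paragraph{Ingredient 3.} Sufficiently many clones can be measured at no cost, however they are correlated.

\begin{lemma}\label{lem:readout}
For all $d$ and $N$, there is a measure-and-prepare channel $\mathcal M$ from $(\mathbb C^d)^{\otimes N}$ to $\mathbb C^d$ such that every state $\xi$ satisfies
\[
\Big\|\mathcal M(\xi)-\frac1N\sum_{t=1}^N\xi_t\Big\|_1\le\frac{c_d}{\sqrt N},
\]
where $c_d$ depends only on $d$.
\end{lemma}

The dependence on $d$ is harmless, because we will send $N$ to infinity.

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming the three lemmas]
Suppose first that $S\succ0$. Set $S^{(0)}=S$ and $\omega^{(0)}=\omega$, and define
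\[
S^{(\ell+1)}=\Phi_{S^{(\ell)}}(S^{(\ell)}),\qquad\omega^{(\ell+1)}=\Phi_{S^{(\ell)}}(\omega^{(\ell)}).
\]
The channels depend only on $S$. By data processing, $D(\omega^{(\ell)}\|S^{(\ell)})\le D:=D(\omega\|S)$ for all $\ell$.

After $\ell$ rounds, the sites are indexed by pairs $(j,w)$ with $w\in[4]^\ell$. Let $\tau_{j,w}$ be the marginal of $\omega^{(\ell)}$ on site $(j,w)$, transposed if $\ell$ is odd. For the empty word, this is $\omega_j$. Lemma~\ref{lem:cloning}, applied to these $4^\ell n$ sites, gives
\[
\sum_j\ \E_{w\in[4]^\ell,\,s\in[4]}\dB(\tau_{j,w},\tau_{j,ws})^2\le\frac{5D}{4^\ell},
\]
where $w$ and $s$ are uniform. Now follow a uniformly random word of length $h$ through its prefixes. The triangle inequality and Minkowski's inequality give
\[
\bigg(\sum_j\E_{w\in[4]^h}\dB(\omega_j,\tau_{j,w})^2\bigg)^{1/2}\le\sum_{\ell<h}\frac{\sqrt{5D}}{2^\ell}\le\sqrt{20D}.
\]
By convexity,
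\begin{equation}\label{eq:clones}
\sum_j\dB\Big(\omega_j,\E_{w\in[4]^h}\tau_{j,w}\Big)^2\le20D .
\end{equation}

Take $h$ even, so that the states $\tau_{j,w}$ are the actual marginals of $\omega^{(h)}$. Let $\calE_h$ be the channel that clones for $h$ rounds and then, for each $j$, applies Lemma~\ref{lem:readout} to the $4^h$ descendants of $B_j$. It is measure-and-prepare, and
\[
\Big\|\calE_h(\omega)_j-\E_w\tau_{j,w}\Big\|_1\to0\qquad\text{as }h\to\infty .
\]
By compactness, a subsequence of the $\calE_h$ converges to a measure-and-prepare channel $\calE$. This channel does not depend on $\omega$. By \eqref{eq:clones} and continuity, it satisfies the theorem.

For singular $S$, apply the result to $S_\eta=(1-\eta)S+\eta I/\tr I$. Operator monotonicity of the logarithm gives $D(\omega\|S_\eta)\le D(\omega\|S)-\log(1-\eta)$. Take a convergent subsequence of the resulting channels as $\eta\to0$.
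\end{proof}

\subsection{Deferred proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:one-site}]
By continuity, we may assume that $\omega\succ0$. The operator $\calP_{T\to j}(\omega_T)$ is a state, by Lemma~\ref{lem:channel}. Let $\{N_z\}$ be the POVM that Fact~\ref{fact:fc} provides for this state and $\omega_j$, with any zero effects removed. Define positive definite operators on the sites in $T$ by
\[
W_z=\tr_j\big[(I\otimes N_z)\,\omega_{T\cup j}\big],\qquad X_z=\tr_j\big[(I\otimes N_z)\,S_{T\cup j}\big].
\]
The two outcome distributions are then
\[
\alpha_z=\tr(N_z\omega_j)=\tr W_z,\qquad
\beta_z=\tr\big(N_z\calP_{T\to j}(\omega_T)\big)=\tr\big(\omega_T\,\calD_{S_T}(X_z)\big).
\]
Measuring site $j$ cannot increase the relative entropy, so
\[
D(\omega_{T\cup j}\|S_{T\cup j})\ge\sum_z\tr W_z(\log W_z-\log X_z).
\]
Put $H_z=\log X_z-\log S_T+\log\omega_T$. Since $\sum_zW_z=\omega_T$, we obtain
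\[
\Delta_j(T)\ge\sum_z\tr W_z(\log W_z-H_z)\ge\sum_z\alpha_z\log\frac{\alpha_z}{\tr e^{H_z}}\ge\sum_z\alpha_z\log\frac{\alpha_z}{\beta_z}.
\]
The middle step is the nonnegativity of the relative entropy between $W_z/\alpha_z$ and $e^{H_z}/\tr e^{H_z}$. The last step is Fact~\ref{fact:lieb}. Now apply \eqref{eq:bures-kl}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cloning}]
Let $\E_p$ denote expectation over a set $T$ that contains each site independently with probability $p$. Let $\E_{p,j}$ denote the same expectation with site $j$ left out.

Fix $j$, and condition on $p$ and $c_j$. The group of color $c_j+s$ omits $j$, and it contains each other site independently with probability $5p/5=p$. By Lemma~\ref{lem:channel},
\[
\Phi_S(\omega)_{(j,s)}=5\int_0^{1/5}\E_{p,j}\big[\calP_{T\to j}(\omega_T)^\top\big]\,dp .
\]
Convexity and Lemma~\ref{lem:one-site} now give
\[
\sum_j\dB\big(\omega_j^\top,\Phi_S(\omega)_{(j,s)}\big)^2\le5\int_0^{1/5}\sum_j\E_{p,j}[\Delta_j(T)]\,dp .
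\]
Let $g(p)=\E_p[D(\omega_T\|S_T)]$. Differentiating in the inclusion probability of each site shows that $g'(p)=\sum_j\E_{p,j}[\Delta_j(T)]$. The right-hand side is therefore $5(g(1/5)-g(0))$. We have $g(0)=0$, and $g(1/5)\le D(\omega\|S)$ by data processing.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:readout}]
Fix an informationally complete POVM $\{N_z\}$ on $\mathbb C^d$, and Hermitian operators $K_z$ with $\sum_z\tr(N_z\rho)K_z=\rho$ for every state $\rho$. Measure the sites in order, obtaining $z_1,\dots,z_N$, and let $K=\frac1N\sum_tK_{z_t}$. Then $\E K=\frac1N\sum_t\xi_t$.

The operator $K$ need not be a state, but it is usually close to one. Let $\rho_t$ be the state of site $t$ conditioned on $z_1,\dots,z_{t-1}$. The operators $K_{z_t}-\rho_t$ are martingale differences, bounded in terms of $d$ alone. Hence $K$ is within expected Hilbert--Schmidt distance $O_d(N^{-1/2})$ of the state $\frac1N\sum_t\rho_t$. Let $\mathcal M$ prepare the state nearest to $K$ in that distance. Converting to trace norm costs a further factor of at most $\sqrt d$.
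\end{proof}

\subsection{Worst-case joint measurement}

The minimax theorem now gives the bias bound. The adversary needs only $2m$ states, one for each observable and each sign of the error.

\begin{theorem}\label{thm:bias}
Any $m$ observables of the form \eqref{eq:macro} have a joint measurement with values $a_i(y)\in[-1,1]$ and
\[
\max_{i\in[m]}\bias_i\le9\sqrt{\frac{\log(2m)}{n}} .
\]
\end{theorem}

\begin{proof}
Consider the following zero-sum game. One player chooses a measure-and-prepare channel $\calE$. The other chooses positive semidefinite operators $W_{i,s}$, for $i\in[m]$ and $s\in\{\pm1\}$, of total trace one. The payoff is
\[
\sum_{i,s}s\,\tr\big[W_{i,s}\,(\calE^*(A_i)-A_i)\big].
\]
It is bilinear, and both strategy sets are compact and convex. For fixed $\calE$, its maximum is $\max_i\|\calE^*(A_i)-A_i\|$.

Now fix the second player's strategy. Write $W_{i,s}=w_{i,s}\,\omega_{i,s}$, where the $w_{i,s}$ are probabilities and the $\omega_{i,s}$ are states. Apply Theorem~\ref{thm:main} to $S=\frac1{2m}\sum_{i,s}\omega_{i,s}$. Each $\omega=\omega_{i,s}$ has $D(\omega\|S)\le\log(2m)$, so
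\[
\big|\tr A_i(\calE(\omega)-\omega)\big|\le\frac2n\sum_j\dB(\omega_j,\calE(\omega)_j)\le2\sqrt{\frac{20\log(2m)}n}.
\]
This bounds the value of the game. By the minimax theorem, one channel $\calE(\omega)=\sum_y\tr(M_y\omega)\sigma_y$ achieves the bound for all $i$ in operator norm. Measure $\{M_y\}$ and report $a_i(y)=\tr(\sigma_yA_i)$.
\end{proof}

The two corollaries from the introduction follow from other choices of reference state.

\begin{proof}[Proof of Corollary~\ref{cor:monogamy}]
Let $\widetilde\rho$ be the extension, and let $S$ be its marginal on $B_1\cdots B_n$. Take $\calE$ from Theorem~\ref{thm:main}, and let $\sigma_{RB}$ be the average over $j$ of the $RB_j$ marginal of $(\mathrm{id}\otimes\calE)(\widetilde\rho)$. This state is separable, and $\sigma_R=\rho_R$.

Conditioning on $E$ leaves the sites in the state $\omega=\tr_R[(E\otimes I)\widetilde\rho]/p\preceq S/p$. Thus $D(\omega\|S)\le\log(1/p)$. Moreover, $\omega_j=\rho_{B|E}$ for all $j$, and $\sigma_{B|E}=\frac1n\sum_j\calE(\omega)_j$. The claim follows by convexity.
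\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:broadcast}]
Apply Theorem~\ref{thm:main} to $S=\Lambda(I/d)$, noting that $\Lambda(\rho)\preceq dS$ for every input. Take $N_y=\Lambda^*(M_y)$ and $\sigma_{y,j}=(\sigma_y)_j$.
\end{proof}

\section{From bias to root-mean-square error}

A measurement with small bias can still be very noisy. To prove Theorem~\ref{thm:joint}, we apply Theorem~\ref{thm:bias} at constant accuracy to the phases $e^{\ii A_i/\eps_r}$, for a sequence of scales $\eps_r$. We then decode as in Kitaev's phase estimation~\cite{Kit95}. The input is entangled, so repetitions are not independent, and we carry out the Chernoff argument with operator inequalities.

\subsection{The measurement}

Let $b=\lceil180^2\log(4m)\rceil$ and $\eps=\sqrt{3\cdot10^5\,b/n}$. If $\eps>1$, then always reporting zero proves the theorem. Otherwise, let $\eps_r=2^r\eps$, and let $R$ be the largest $r$ with $\eps_r\le1$. For $0\le r\le R$, put
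\[
N_r=100(r+1),\qquad k_r=\lceil4N_r/\eps_r^2\rceil .
\]
At scale $r$, we use $N_r$ \emph{blocks}. Each block consists of $b$ \emph{cells}, and each cell consists of $k_r$ sites. The total number of sites used is at most
\[
5\cdot10^4\,\frac b{\eps^2}\sum_{r\ge0}\frac{(r+1)^2}{4^r}\le\frac n2 .
\]
Assign sites to cells by a uniformly random permutation $\pi$. The remaining sites form the \emph{reserve} $Q$, which has at least $n/2$ sites and is left unmeasured. For a set $G$ of sites, write $A_{i,G}=\frac1{|G|}\sum_{j\in G}O_{i,j}$.

Consider one block at scale $r$, and regard its $b$ cells as sites. The real and imaginary parts of the operators
\[
\frac1b\sum_{\text{cells }G\text{ of the block}}e^{\ii A_{i,G}/\eps_r},\qquad i\in[m],
\]
are $2m$ macroscopic observables. By Theorem~\ref{thm:bias}, we can measure them jointly with values in $[-1,1]$ and bias at most $1/20$. Do this on every block, and combine the two values for each $i$ into one complex number. Let $Z_{i,r}$ be the average of these numbers over the $N_r$ blocks at scale $r$.

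Say that $v\in[-1,1]$ \emph{fits} scale $r$ for observable $i$ if $|Z_{i,r}-e^{\ii v/\eps_r}|\le3/4$. Let $J_i(v)\in\{0,\dots,R+1\}$ be the least $J$ such that $v$ fits every scale $r\ge J$. Report a value $a_i\in[-1,1]$ that minimizes $J_i$.

\subsection{Analysis}

Fix $i$ and drop it from the notation.

\begin{lemma}\label{lem:decode}
Every $v\in[-1,1]$ satisfies $|a-v|\le2\eps_{J(v)}$.
\end{lemma}

\begin{proof}
Suppose not. Then there is an $r\ge J(v)$ with $\theta=|a-v|/\eps_r\in[2,4)$, and $r\le R$ because $|a-v|\le2$. Both $a$ and $v$ fit scale $r$, so $|e^{\ii\theta}-1|\le3/2$. But $|e^{\ii\theta}-1|=2\sin(\theta/2)\ge2\sin1>3/2$.
\end{proof}

For the analysis only, imagine that we also measure $A_Q$ on the reserve. Call the outcome $u$.

\begin{lemma}\label{lem:fit}
For every input state and every $r\le R$, the probability that $u$ does not fit scale $r$ is at most $8e^{-3(r+1)}$.
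\end{lemma}

\begin{proof}
Write $N=N_r$ and $k=k_r$. If $u$ does not fit, then for some $\zeta\in\{\pm1,\pm\ii\}$,
\begin{equation}\label{eq:bad}
\operatorname{Re}(\zeta Z_r)-g(u)>\tfrac12,\qquad\text{where }g(v)=\operatorname{Re}\big(\zeta e^{\ii v/\eps_r}\big).
\end{equation}
Fix $\zeta$ and $\pi$, and let $P_\pi$ be the effect of the event \eqref{eq:bad}.

The number $\operatorname{Re}(\zeta Z_r)$ is an average of $N$ values $x\in[-1,1]$, one from each block. Consider one block, with POVM $\{M_y\}$, and let $X$ be the average of $g(A_G)$ over its cells. The bias bound gives $\sum_yx(y)M_y\preceq X+I/20$. For $\lambda=1/5$, we have $e^{\lambda x}\le1+\lambda x+\lambda^2$, and so
\[
\sum_ye^{\lambda x(y)}M_y\preceq I+\lambda X+\Big(\frac\lambda{20}+\lambda^2\Big)I\preceq e^{1/20}\,e^{\lambda X}.
\]
The blocks and the reserve are disjoint, so we may take the tensor product of these inequalities. Bounding the indicator of \eqref{eq:bad} by $\exp(\lambda N(\operatorname{Re}(\zeta Z_r)-g(u)-\frac12))$ then gives
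\[
P_\pi\preceq e^{-N/20}\exp(NY_\pi/5),\qquad Y_\pi=\frac1{Nb}\sum_{\text{cells }G\text{ at scale }r}\big(g(A_G)-g(A_Q)\big).
\]

All the operators $Y_\pi$ are diagonal in a joint eigenbasis of $O_{i,1},\dots,O_{i,n}$, and this basis does not depend on $\pi$. Fix a basis vector. Let $o_G$ and $o_Q$ be the eigenvalues of $A_G$ and $A_Q$ on it. Each is the mean of at least $k$ numbers, sampled without replacement from the same list of $n$ numbers in $[-1,1]$. Hoeffding's inequality~\cite{Hoe63} and Cauchy--Schwarz give
\[
\E_\pi e^{t|o_G-o_Q|}\le2e^{2t^2/k}\qquad(t\ge0).
\]
The function $g$ is $(1/\eps_r)$-Lipschitz. Applying Jensen's inequality to the average over cells, and taking $t=N/(5\eps_r)$, we find
\[
\E_\pi\exp(NY_\pi/5)\preceq2\exp\Big(\frac{2N^2}{25\,\eps_r^2\,k}\Big)I\preceq2e^{N/50}I .
\]
Therefore $\E_\pi P_\pi\preceq2e^{-3N/100}I=2e^{-3(r+1)}I$. Sum over the four choices of $\zeta$.
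\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
If $J(u)=r+1$, then $u$ does not fit scale $r$. By Lemmas~\ref{lem:decode} and~\ref{lem:fit}, every input state satisfies
\[
\E(a-u)^2\le4\eps^2\Big(1+\sum_{r\ge0}4^{r+1}\cdot8e^{-3(r+1)}\Big)\le12\eps^2 .
\]
Let $\{M_{\pi,y}\}_y$ be the whole POVM for a fixed $\pi$. It acts trivially on the reserve, so it commutes with $A_Q$. For every unit vector $\psi$, the last display therefore says that
\[
\E_\pi\sum_y\big\|\sqrt{M_{\pi,y}}\,(a-A_Q)\psi\big\|^2\le12\eps^2 .
\]
In the joint eigenbasis, $A_Q$ is a sample mean with expectation $A$ and variance at most $1/|Q|\le2/n$. Hence
\[
\E_\pi\sum_y\big\|\sqrt{M_{\pi,y}}\,(A_Q-A)\psi\big\|^2=\E_\pi\|(A_Q-A)\psi\|^2\le\frac2n .
\]
The triangle inequality gives $\err\le\sqrt{12}\,\eps+\sqrt{2/n}=O(\sqrt{\log(2m)/n})$.
\end{proof}

Random sampling extends the theorem to overlapping terms.

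\begin{corollary}\label{cor:local}
Let $\mathcal G$ be a family of $n$ sets of sites. Suppose that each set has at most $k$ sites, and that each site lies in at most $\kappa$ sets. Let $A_i=\frac1n\sum_{e\in\mathcal G}O_{i,e}$ for $i\in[m]$, where $O_{i,e}$ is Hermitian, acts on $e$, and has norm at most one. Then there is a joint measurement with $\max_i\err_i=O_{k,\kappa}(\sqrt{\log(2m)/n})$.
\end{corollary}

\begin{proof}
Greedily partition $\mathcal G$ into $\chi\le k\kappa$ classes of pairwise disjoint sets. Each site chooses a class uniformly and independently. Keep $e$ if all its sites chose the class of $e$, which happens with probability $p_e\ge\chi^{-k}$. The kept sets are pairwise disjoint. Regard them as sites, and pad with trivial sites until there are $n$. Theorem~\ref{thm:joint} then measures the observables $A_i'=\frac1n\sum_{e\text{ kept}}O_{i,e}/p_e$ with error $O(\chi^k\sqrt{\log(2m)/n})$.

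Within one class, the sets are kept independently, so that class contributes a centered term to $A_i'-A_i$ whose second moment is at most $\chi^k/n$ in operator norm. Summing over classes gives $\|\E(A_i'-A_i)^2\|\le\chi^{k+2}/n$. The triangle inequality finishes the proof, as above.
\end{proof}

\section{A matching lower bound}

The idea is that a deviation of size $c\sqrt{\log(m)/n}$ is not very rare under the maximally mixed state. For random observables, no measurement can correlate with the signs of $m$ such deviations at once. We use two standard concentration results.

\begin{fact}[{\cite[Theorem 4.1.1]{Tro15}}]\label{fact:khintchine}
If $H_1,\dots,H_m$ are Hermitian $K\times K$ contractions and $\xi_1,\dots,\xi_m$ are independent uniform signs, then $\E\|\sum_i\xi_iH_i\|\le\sqrt{2m\log(2K)}$.
\end{fact}

\begin{fact}[{\cite[Corollary 17]{MM13}}]\label{fact:unitary}
Let $f$ be a real function of $m$ independent Haar-random $d\times d$ unitaries. Suppose that $f$ is $L$-Lipschitz for the $\ell_2$-sum of the Hilbert--Schmidt metrics. Then $\Pr[f\ge\E f+t]\le\exp(-dt^2/(12L^2))$.
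\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d=2n^2m$, and let $Z$ be a traceless Hermitian involution on $\mathbb C^d$. Take independent Haar-random unitaries $U_1,\dots,U_m$, and put $O_{i,j}=U_iZU_i^\dagger$ on every site $j$.

Let $\tau$ be the normalized trace on $(\mathbb C^d)^{\otimes n}$. Under $\tau$, each $A_i$ is distributed as the mean of $n$ independent uniform signs. Let $\eps=c_0\sqrt{\log(m)/n}$, and let $p$ be the probability that this mean is at least $\eps$. The standard binomial lower bound gives $p\ge c_1e^{-c_2n\eps^2}$ for $\eps\le1/4$, with absolute constants $c_1,c_2>0$. Choose the constant $c_0\le 1/4$ small enough that $p\ge m^{-1/16}$ for all large $m$. Define
\[
H_i=\mathbf 1[A_i\ge\eps]-\mathbf 1[A_i\le-\eps].
\]
Then $\|H_i\|\le1$, $\tau(|H_i|)=2p$, and $\tau(A_iH_i)\ge2p\eps$.

\emph{Step 1: choosing the observables.}
The $H_i$ are independent. Each has the same law as its negative, because $-Z$ is unitarily conjugate to $Z$. For fixed $s\in\{\pm1\}^m$, Fact~\ref{fact:khintchine} therefore gives
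\[
\E\Big\|\sum_is_iH_i\Big\|\le\sqrt{2m\log(2d^n)} .
\]
Each $H_i$ is a fixed contraction conjugated by $U_i^{\otimes n}$. So this norm is a $2n\sqrt m$-Lipschitz function of the unitaries. By Fact~\ref{fact:unitary}, it exceeds its mean by $6\sqrt m$ with probability at most $e^{-3m/2}<2^{-m}$. A union bound over $s$ shows that we can fix the unitaries so that
\begin{equation}\label{eq:allsigns}
\Big\|\sum_ia_iH_i\Big\|=O\big(\sqrt{mn\log m}\big)\qquad\text{for all }a\in[-2,2]^m .
\end{equation}
Here we passed from signs to the cube by convexity.

\emph{Step 2: bounded values.}
Consider a joint measurement with values in $[-2,2]$ and all biases at most $\delta$. Then
\[
2p(\eps-\delta)\le\frac1m\sum_i\tau\Big(\sum_ya_i(y)M_yH_i\Big)=\frac1m\sum_y\tau\Big(M_y\sum_ia_i(y)H_i\Big)=O\bigg(\sqrt{\frac{n\log m}m}\bigg),
\]
where the last step uses \eqref{eq:allsigns} and $\sum_y\tau(M_y)=1$. Dividing by $2p\eps$ gives
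\[
1-\frac\delta\eps=O\big(n\,m^{-1/2+1/16}\big)=o(1),
\]
because $m\ge n^3$. So $\delta\ge\eps/2$ once $n$ is large.

\emph{Step 3: arbitrary values.}
Finally, consider any joint measurement with all errors at most $\delta$. Let $V$ and $C_i$ be as in \eqref{eq:dilation}, and let $P_i=\mathbf 1[\,|C_i|>2\,]$. Then
\[
2\|P_iV\|\le\|P_iC_iV\|\le\|P_iVA_i\|+\delta\le\|P_iV\|+\delta .
\]
It follows that $\|P_iV\|\le\delta$ and $\|P_iC_iV\|\le2\delta$. So replacing every reported value outside $[-2,2]$ by zero gives errors, and hence biases, of at most $3\delta$. By Step 2, $\delta\ge\eps/6$.
\end{proof}

\end{document}
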